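# MEAN-FIELD ACCURACY OF ACTIVATION STEERING OVER LONG GENERATIONS: SHARP RATES WITHOUT THE GRÖNWALL FACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent model of activation steering describes the concept and degradation scores of a response by a stochastic recursion and predicts them with a mean-field equation. Its approximation guarantee deteriorates exponentially with generation length. Under the same hypotheses, we replace the exponential factor by $\chi^{3/2}$, where $\chi$ measures how the mean-field plateau responds to steering strength. This quantity does not depend on the length and is finite at almost every strength. The exponent $3/2$ is optimal. We also determine, up to universal constants, the worst-case expected trajectory error averaged over steering strength, for every constant update weight $a\le 1/2$ and every intrinsic horizon $\tau\ge1$. This error has order $a^{1/3}$ throughout $a^{-1/3}\le\tau\le\exp(a^{-1/3})$, and it vanishes as $a\to0$ exactly when $a\log\tau\to0$. The upper bounds assume no stability and involve no Lipschitz constant.

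## 1 INTRODUCTION

Activation steering controls a language model by adding a fixed vector to its residual stream (Turner et al., 2023; Rimsky et al., 2024). Over a long response, steered tokens enter the context and influence later ones. Anonymous (2027) models this feedback through a scalar context score, updated with weight $a$ after each token, and explains saturation and delayed degradation through a mean-field equation.

That explanation applies to sampled text as long as the sampled score follows the mean-field trajectory. Theorem 1 of Anonymous (2027) bounds their largest distance, with probability $1-\delta$, by a multiple of

$$e^{K\tau}\Big(\sqrt{a\tau\log(2/\delta)}+a\tau\Big).\tag{1}$$

Here $\tau$ is $a$ times the number of generated tokens, and $K$ is the Lipschitz constant of the drift. The bound is uninformative beyond $\tau\approx\log(1/a)/(2K)$, although the predicted degradation time diverges near the critical steering coefficient. The exponential cannot simply be deleted, because it occurs when the score starts at an unstable equilibrium.

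We show that such amplification is confined to a small set of steering strengths, and we determine its total cost. The analysis rests on an assumption that the model already makes but the proof of Eq. 1 does not use: the expected token score is non-decreasing in the context score.

**Contributions.**

(i) We enclose the sampled trajectory between two mean-field trajectories with nearby steering strengths. The enclosure implies Eq. 1 and stays narrow in the steering parameter for exponentially many tokens (Proposition 1).

(ii) We bound the trajectory error by $C\chi^{3/2}\sqrt{a\log((e+\tau)/\delta)}$, where $C$ is universal and $\chi$ is computed from the plateaus alone (Theorem 1). No smaller power of $\chi$ suffices (Corollary 1).

(iii) We prove matching upper and lower bounds on the error averaged over steering strength, at every horizon $\tau\ge1$ (Theorem 2).

**Related work.** Eq. 1 comes from the classical Grönwall argument for fluid limits (Darling & Norris, 2008). The closest other result on steering is due to Taimeskhanov & Garreau (2026), who approximate the token frequencies of a one-layer transformer by an ODE. Their trajectory bound also deteriorates exponentially in intrinsic time, and their long-time bound has constants depending on the model and on a compact subset of a basin of attraction. Other long-time estimates assume contractivity (Chandak, 2026) or an exponentially stable equilibrium (Thoppe & Borkar, 2015; Prodhomme, 2020), and their constants depend on this stability. These works cover multidimensional systems, which we do not. In the scalar monotone model, our bounds cover the whole trajectory and allow arbitrarily many, arbitrarily degenerate equilibria.

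Several ideas in our proofs have precedents. Tsitsiklis (1994) subtracts exponentially averaged noise and applies monotone comparison to prove convergence of Q-learning. Proposition 1 is a quantitative version of this device, with the noise controlled on short time windows as in Berglund & Gentz (2006). That noise near an equilibrium acts as a random time shift is known from small-noise asymptotics (Bakhtin, 2007; Giacomin & Merle, 2013; Baker et al., 2018). To our knowledge, the control of these shifts by the plateau curve and the resulting sharp rates are new.

## 2 THEORETICAL FRAMEWORK

We first compare sampling noise with a change of steering strength. We then bound the error at a fixed strength and on average over strengths. Appendix A contains the complete proofs.

### 2.1 NOTATION AND SETUP

Let $z_r$ be either context score at step $r$, let $Y_r$ be the score of the token sampled at that step, and let $\mathcal F_r$ be the preceding history. The steering coefficient $\lambda$ acts through an equivalent increase in context score $g=g(\lambda)$, which we call the *strength*. We rescale the score interval to $[0,1]$.

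**Assumption 1 (Score dynamics)** *The function $m:\mathbb R\to[0,1]$ is non-decreasing and locally Lipschitz. The initial score $z_1\in[0,1]$ and the weights $a_r\in(0,1)$ are deterministic. Each $Y_r\in[0,1]$ is $\mathcal F_{r+1}$-measurable, and*

$$z_{r+1}=(1-a_r)z_r+a_rY_r,\qquad \mathbb E[Y_r\mid\mathcal F_r]=m(z_r+g).$$

The hypotheses of Theorem 1 of Anonymous (2027) imply Assumption 1 once $m$ is clipped to $[0,1]$. Clipping changes neither the process nor its mean-field trajectory. The scores need not form a Markov chain.

For every $\gamma\in\mathbb R$, the *mean-field trajectory* $\bar z_\gamma$ solves

$$\bar z_\gamma'=m(\bar z_\gamma+\gamma)-\bar z_\gamma,\qquad\bar z_\gamma(0)=z_1.$$

It stays in $[0,1]$ and is monotone in time, so it converges to a *plateau* $z_\infty(\gamma)$. By ODE comparison, both $\bar z_\gamma(s)$ and $z_\infty(\gamma)$ are non-decreasing in $\gamma$.

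Fix a horizon $2\le t\le\infty$ and write

$$\tau_r=\sum_{j<r}a_j,\qquad\tau=\sum_{j<t}a_j,\qquad a=\sup_{j<t}a_j,\qquad V=\sum_{j<t}a_j^2.$$

We study the same error as Eq. 1,

$$\mathcal E(g)=\sup_{r\le t}|z_r-\bar z_g(\tau_r)|.$$

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

### 2.2 SAMPLING NOISE AS A CHANGE OF STEERING STRENGTH

For $\delta\in(0,1)$, set

$$\varepsilon_\delta=5\min\Big\{\sqrt{a\log\big(4(1+\tau)/\delta\big)},\ \sqrt{V\log(4/\delta)}\Big\}.$$

When $t=\infty$, we assume $V<\infty$, so that $\varepsilon_\delta$ is finite.

**Proposition 1 (Enclosure by nearby strengths)** *Under Assumption 1, with $\varepsilon=\varepsilon_\delta$ and probability at least $1-\delta/2$,*

$$\bar z_{g-\varepsilon}(\tau_r)-\varepsilon\le z_r\le\bar z_{g+\varepsilon}(\tau_r)+\varepsilon\qquad\text{for all }r\le t.$$

This contains the earlier guarantee. Suppose that $m(p)-p$ is $K$-Lipschitz on $[g,1+g]$ with $K>0$, and extend $m$ by constants outside this interval. The width $d$ of the enclosure satisfies $d(0)=2\varepsilon$ and $d'\le2\varepsilon+Kd$. Hence

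$$\mathcal E(g)\le10(1+1/K)\,e^{K\tau}\sqrt{V\log(4/\delta)}.$$

The enclosure also applies to degradation onset. On the same event, $z_r+g$ cannot reach a degradation boundary before the mean-field trajectory at strength $g+\varepsilon$ exits. It is at or above the boundary whenever the trajectory at strength $g-\varepsilon$ is.

### 2.3 TRAJECTORY ERROR AND PLATEAU SUSCEPTIBILITY

**Definition 1 (Plateau susceptibility)** *For $g\in\mathbb R$, let*

$$\chi(g)=1+\sup_{h>0}\frac{z_\infty(g+h)-z_\infty(g-h)}{2h}.$$

The susceptibility does not depend on the horizon or the weights. It is finite whenever $z_\infty$ is differentiable at $g$. Although it is defined by the limits of the trajectories, it also controls their transients.

**Theorem 1 (Approximation without the Grönwall factor)** *Let Assumption 1 hold, and put $n=e+\min\{\tau,\log(1/a)\}$. Then:*

*(i) For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

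$$\mathcal E(g)\le C\Big(\chi(g)\,\varepsilon_\delta+\chi(g)^{3/2}\sqrt{a\log(n/\delta)}\Big).$$

*In particular, on this event,*

$$\mathcal E(g)\le C\,\chi(g)^{3/2}\sqrt{a\log\big((e+\tau)/\delta\big)}.\tag{2}$$

*(ii) For every $x>0$, the set $\{g\in\mathbb R:\chi(g)>1+x\}$ has Lebesgue measure at most $C/x$.*

*Proof sketch.* We divide the path into bands according to the smallest drift $h$ encountered so far. Within a band, two exponential supermartingales replace the noise by a change $\eta$ of strength and a time shift of order $a/(\eta h)$. The drift in the band is $O(\chi h)$, so the time shift costs $O(\chi a/\eta)$. The change of strength costs $O(\chi^2\eta)$. Balancing the two gives $\chi^{3/2}\sqrt a$. Part (ii) is the Hardy–Littlewood maximal inequality. See Appendices A.2–A.4.

For constant weights and almost every $g$, the error therefore tends to zero in probability as $a\to0$ over any $\exp(o(1/a))$ tokens. Eq. 1 covers only $O(a^{-1}\log(1/a))$ tokens.

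Theorem 1 also covers infinite generations. For running averages $a_r=1/(N+r)$ with $N\ge3$, it bounds the error over all steps by $C\chi^{3/2}\sqrt{\log((\log N)/\delta)/N}$. In this case the sampled score itself eventually stays near the predicted plateau.

### 2.4 THE EXACT DEPENDENCE ON GENERATION LENGTH

Averaging over strength removes all dependence on $m$. For $1\le\tau<\infty$, define

$$T=\min\{\tau,a^{-1/3}\},\qquad\Lambda=\min\Big\{T,\log\frac{e}{aT^3}\Big\},$$

$$\Psi(a,\tau)=\min\Big\{1,\ \sqrt{aT\Lambda}+\sqrt{a\log(e\tau)}\Big\}.$$

**Theorem 2 (Sharp average error)** *Let $1\le\tau<\infty$.*

*(i) Let $J$ be an interval of length at most one. Suppose Assumption 1 holds for each $g\in J$ with the same $m$, $z_1$ and weights, and with laws measurable in $g$. Then*

$$\int_J\mathbb E\,\mathcal E(g)\,dg\le C\,\Psi(a,\tau).$$

*(ii) For every constant weight $a\le1/2$ and every $t$ with $\tau=a(t-1)\ge1$, there is such a family on $J=[0,1]$, with two tokens and a $1$-Lipschitz drift, for which*

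$$\int_0^1\mathbb E\,\mathcal E(g)\,dg\ge c\,\Psi(a,\tau).$$

*Proof sketch.* For the upper bound, we choose $\eta$ separately in each band and integrate the band estimates using monotonicity in $g$. For the lower bound, independent tokens give the logarithmic term. The other term comes from a slow passage followed by a fast one, which converts accumulated timing error into score error. See Appendices A.5 and A.6.

For small $a$, the worst-case error passes through five regimes.

| Intrinsic horizon | Order of the average error |
|---|---|
| $1\le\tau\le\log(1/a)$ | $\tau\sqrt a$ |
| $\log(1/a)\le\tau\le a^{-1/3}$ | $\sqrt{a\tau\log(e/(a\tau^3))}$ |
| $a^{-1/3}\le\tau\le\exp(a^{-1/3})$ | $a^{1/3}$ |
| $\exp(a^{-1/3})\le\tau\le\exp(1/a)$ | $\sqrt{a\log\tau}$ |
| $\tau\ge\exp(1/a)$ | $1$ |

By a change of variables, the upper bound extends to averages over $\lambda$ on compact intervals where $g(\lambda)$ is continuously differentiable with positive derivative. The constant then depends on this parametrization. The lower bound in the third regime fixes the exponent in Theorem 1.

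**Corollary 1 (Optimal exponent)** *Eq. 2 fails if $3/2$ is replaced by any $p<3/2$, whatever the constant. This holds even for constant weights, two tokens and $1$-Lipschitz drifts.*

## 3 CONCLUSIONS

In the monotone score model, the sensitivity of the plateau to steering controls the accuracy of the entire mean-field trajectory. At almost every strength, generation length enters the bound only logarithmically, and the worst-case average error has order $\Psi(a,\tau)$. We have not optimized the constants, so the results are most informative for small update weights. They concern the score model of Assumption 1, whose fit to a given transformer remains an empirical question.

## APPENDIX

## A TECHNICAL RESULTS

We work with the shifted scores

$$q_r=z_r+g,\qquad\bar q_\gamma=\bar z_\gamma+\gamma,\qquad Q(\gamma)=z_\infty(\gamma)+\gamma,$$

and the drift $F(p)=g+m(p)-p$. For any real $h$, the trajectory $\bar q_{g+h}$ starts at $q_1+h$ and has velocity field $F+h$. With $\xi_r=Y_r-m(q_r)$,

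$$q_{r+1}-q_r=a_r\big(F(q_r)+\xi_r\big).$$

This increment has absolute value at most $a_r$. Given $\mathcal F_r$, it lies in an interval of length $a_r$. Define

$$\omega(h)=Q(g+h)-Q(g-h),\qquad\Delta(\eta,S)=\sup_{s\le S}\big(\bar q_{g+\eta}(s)-\bar q_{g-\eta}(s)\big).$$

Writing $\chi=\chi(g)$, we have $2h\le\omega(h)\le2\chi h$.

The reflection $z\mapsto1-z$, $g\mapsto-g$, $m(p)\mapsto1-m(1-p)$ preserves Assumption 1, $\mathcal E$ and $\chi$, and reverses the initial drift. **In all upper bounds we may therefore assume $F(q_1)\ge0$.**

We use two standard facts. A variable $X$ in an interval of length $l$ satisfies $\log\mathbb Ee^X\le\mathbb EX+l^2/8$ (Hoeffding, 1963). A nonnegative supermartingale started at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$. For deterministic $c_k$, they give

$$\mathbb P\Big(\max_r\Big|\sum_{k<r}c_k\xi_k\Big|>x\Big)\le2\exp\Big(-2x^2\Big/\sum_kc_k^2\Big).\tag{A.1}$$

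Monotonicity of $m$ means that $F(p)+p$ is non-decreasing. If $G>0$ has this property on $[x,x']$, then

$$\int_x^{x'}\frac{dp}{G(p)}\le u\le1\quad\Longrightarrow\quad x'-x\le2u\,G(x').\tag{A.2}$$

Indeed, $G(p)\le G(x')+x'-p$, so the integral is at least $\log(1+(x'-x)/G(x'))$, and $e^u-1\le2u$.

### A.1 PROOF OF PROPOSITION 1

Set $z(s)=z_r$ on $[\tau_r,\tau_{r+1})$. Let $w$ solve $w'=m(z(s)+g)-w$ with $w(0)=z_1$, and put $\Xi=\sup_{s\le\tau}|z(s)-w(s)|\le1$.

**Lemma 1 (Noise removal)** *For every $x>0$,*

$$\mathbb P(\Xi>x+2a)\le2\min\big\{(1+\tau)e^{-x^2/(8a)},\ e^{-x^2/(2V)}\big\}.$$

*On the event $\Xi\le\rho$, the following hold.*

*(i) $\bar q_{g-\rho}(\tau_r)\le q_r\le\bar q_{g+\rho}(\tau_r)$ for all $r\le t$.*

*(ii) If $F(p)\ge\rho$ and $q_k\ge p+2\rho$, then $q_r\ge p$ for $k\le r\le t$.*

*Proof.* For the tail bound we may assume $a\le1/2$, since $\Xi\le1$. By a monotone limit, we may also assume $t<\infty$.

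Let $N_1=0$ and $N_{r+1}=(1-a_r)N_r+a_r\xi_r$. Solving for $w$ over one step shows that $w(\tau_{r+1})$ differs from $(1-a_r)w(\tau_r)+a_rm(q_r)$ by at most $a_r^2/2$. By induction, $|z_r-w(\tau_r)-N_r|\le a/2$. Since $|w'|\le1$, we obtain $\Xi\le\max_r|N_r|+2a$.

We have $N_r=\sum_{k<r}a_k\xi_k\prod_{k<j<r}(1-a_j)$. The products lie in $[0,1]$ and increase with $k$, so summation by parts gives $\max_r|N_r|\le2\max_r|\sum_{k<r}a_k\xi_k|$. Eq. A.1 gives the second tail bound.

For the first, group the indices by $\lfloor\tau_r\rfloor$ into at most $1+\tau$ blocks. In a block with last index $l$, put $c_k=a_k\prod_{k<j<l}(1-a_j)$ for $k<l$. Then $\sum c_k^2\le a\sum c_k\le a$, and

$$N_r\prod_{r\le j<l}(1-a_j)=\sum_{k<r}c_k\xi_k.$$

For $r$ in the block the product is at least $1/4$, because $1-u\ge4^{-u}$ on $[0,1/2]$. Apply Eq. A.1 at level $x/4$ and sum over blocks.

Now suppose $\Xi\le\rho$, and let $w_\pm=w+g\pm\rho$. Then $w_-\le z(s)+g\le w_+$. Monotonicity of $m$ gives

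$$w_-'\ge F(w_-)-\rho,\qquad w_+'\le F(w_+)+\rho.$$

ODE comparison proves (i). In (ii), we have $w_-(\tau_k)\ge q_k-2\rho\ge p$, and the field $F-\rho$ is nonnegative at $p$. Hence $w_-$ stays at or above $p$. □

The lemma gives $\mathbb P(\Xi>\varepsilon_\delta)\le\delta/2$, because $a\le\min\{\sqrt a,\sqrt V\}$ and $\sqrt8+2<5$. Part (i) then proves Proposition 1.

### A.2 GEOMETRY OF THE MEAN-FIELD TRAJECTORIES

Given $\rho>0$, define

$$b=\inf\{p\ge q_1-\rho:F(p)\le4\rho\},\qquad H(p)=\min_{[q_1-\rho,\,p]}F.$$

The point $b$ is finite because $m$ is bounded. We write $x\wedge b=\min\{x,b\}$.

**Lemma 2 (Control by the plateaus)**

*(i) If $x,x'\in[\bar q_{g-\rho}(s),\bar q_{g+\rho}(s)]$, then $|x-x'|\le|x\wedge b-x'\wedge b|+\omega(4\rho)$. If also $b\le q_1$, then $|x-x'|\le2\omega(4\rho)$.*

*(ii) If $b>q_1$ and $p\in[q_1,b]$, then $4\rho\le H(p)\le F(p)\le Q(g)-p\le\omega(H(p))$.*

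*(iii) For every $\eta>0$, $\Delta(\eta,\infty)\le120\chi^2\eta$.*

*Proof.* A trajectory cannot pass upward through a point where its field is nonpositive. Thus

$$p_0\ge q_1-h\ \text{ and }\ F(p_0)\le h\quad\Longrightarrow\quad Q(g-h)\le p_0.\tag{A.3}$$

(i) Eq. A.3 gives $Q(g-4\rho)\le b$. Since $F(q_1)\ge0$, the trajectories at strengths at least $g$ are non-decreasing in time, so $x,x'\le Q(g+4\rho)$. This proves the first claim. If $b\le q_1$, then

$$x,x'\ge\bar q_{g-4\rho}(s)\ge\min\{q_1-4\rho,\,Q(g-4\rho)\}\ge Q(g-4\rho)-4\rho,$$

which proves the second.

(ii) The first two inequalities follow from the definitions. Since $F>0$ on $[q_1,p]$, we have $p\le Q(g)$. Since $F(Q(g))=0$, monotonicity gives $F(p)\le Q(g)-p$. Eq. A.3, applied at a point attaining $H(p)$, gives $Q(g-H(p))\le p$ and hence the last inequality.

(iii) Assume $\chi<\infty$ and take $\rho=5\chi\eta$, so that $\omega(4\rho)\le40\chi^2\eta$. By (i), it suffices to assume $b>q_1$ and show $p'-p\le80\chi^2\eta$ for

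$$p=\bar q_{g-\eta}(s)\wedge b,\qquad p'=\bar q_{g+\eta}(s)\wedge b.$$

As $p\ge q_1-\eta$, we may assume $p<p'$ and $p'>q_1+\eta$. Put $H_0=H(p')\ge20\chi\eta$. By (ii), the set $\{x\in[q_1,p']:H(x)\le h\}$ has length at most $2\chi h$. Therefore

$$\int_{q_1}^{p'}\frac{dx}{H(x)^2}\le\sum_{j\ge0}\frac{2\chi\,2^{j+1}H_0}{4^jH_0^2}=\frac{8\chi}{H_0}.$$

Separation of variables gives $\int_{q_1-\eta}^pdx/(F-\eta)=s\ge\int_{q_1+\eta}^{p'}dx/(F+\eta)$. Using $F\ge4\eta$ on $[q_1-\eta,p']$, we obtain

$$\int_p^{p'}\frac{dx}{F-\eta}\le\int_{q_1-\eta}^{q_1+\eta}\frac{dx}{F-\eta}+\int_{q_1+\eta}^{p'}\frac{2\eta\,dx}{F^2-\eta^2}\le\frac{8\eta}{3H_0}+\frac{256\chi\eta}{15H_0}\le\frac{20\chi\eta}{H_0}\le1.$$

Since $F(p')\le2\chi H_0$ by (ii), Eq. A.2 completes the proof. □

For $b>q_1$ and each dyadic level $h=2^j\rho$ with $j\ge1$, define the *band*

$$B_h=\big\{p\in[q_1,\ b\wedge\bar q_{g+\rho}(\tau)]:2h\le H(p)<4h\big\},$$

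where $\bar q_\gamma(\infty)=Q(\gamma)$. The bands partition the displayed interval. Let $\mathcal H$ be the set of levels with a nonempty band, and set $\mathcal H=\emptyset$ if $b\le q_1$. Each $h\in\mathcal H$ satisfies $h\le1/2$, since $F(q_1)\le1$.

Put $A_h=h^{-1}\sup_{B_h}F$ for $h\in\mathcal H$, and $A_h=0$ otherwise. Lemma 2(ii) gives

$$A_h\le\omega(4h)/h\le8\chi.\tag{A.4}$$

Let $D_\gamma(s)=\partial_\gamma\bar q_\gamma(s)$ when $\bar q_\gamma'(0)>0$, and $D_\gamma(s)=0$ otherwise. The next proof shows that this derivative exists.

**Lemma 3 (Bands reached by a finite horizon)** *If $\tau<\infty$, then*

$$|\mathcal H|\le8(1+\tau),\qquad\sum_{h\in\mathcal H}A_h\le C\int_0^{2+2\tau}D_{g-\rho}(s)\,ds.$$

*Proof.* Let $y=\bar q_\gamma$ with $y'(0)>0$. By uniqueness, $y'>0$ at all times. Monotonicity of $m$ gives $y''\ge-y'$ almost everywhere. The implicit function theorem, applied to $s=\int_{z_1+\gamma}^{y(s)}dp/(\gamma+m(p)-p)$, gives

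$$D_\gamma(s)=y'(s)\Big(\frac1{y'(0)}+\int_0^s\frac{du}{y'(u)}\Big).$$

Put $\mu(s)=\min_{u\le s}y'(u)$. Integrating $(1/y')'\le1/y'$ shows that $D_\gamma(s)\ge y'(s)/\mu(s)$. Moreover, both $y'$ and $\mu$ decrease by at most a factor $e$ in unit time.

Now assume $b>q_1$ and take $\gamma=g-\rho$. The trajectory $y$ reaches any point $p$ of a band by time

$$\int_{q_1-\rho}^p\frac{dx}{F-\rho}\le\frac23+\frac53\tau\le1+2\tau.$$

Here we used $F\ge4\rho$ on $[q_1-\rho,p]$, and compared the part above $q_1+\rho$ with the travel time of $\bar q_{g+\rho}$.

For $h\in\mathcal H$, choose $s_h\le1+2\tau$ with $y(s_h)\in B_h$ and $F(y(s_h))\ge hA_h/2$. Then $\mu(s_h)=H(y(s_h))-\rho\in[h,4h)$. If $|s_h-s_{h'}|\le1$, it follows that $h/h'<4e<16$. Each unit interval thus contains $s_h$ for at most four levels, which proves the first bound.

For $s\in[s_h,s_h+1]$, we have $D_{g-\rho}(s)\ge y'(s_h)/(4eh)\ge cA_h$. These intervals cover each point at most four times, which proves the second bound. □

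### A.3 FROM TIME SHIFTS TO SCORE ERROR

Let $0<2\eta\le h\le1$, and suppose $\theta:=\eta h/a\ge6$. Define

$$G_\pm=\max\{F,h\}\pm\eta,\qquad\Phi_\pm(p)=\int_{q_1}^p\frac{dx}{G_\pm(x)},\qquad\sigma=\inf\{r:F(q_r)<h\}.$$

Both $G_\pm(p)+p$ are non-decreasing. The functions $\Phi_\pm$ measure travel time, and the following variable measures how far the process runs ahead of or behind it:

$$X=\theta\max\Big\{\sup_{r\le t}\big(\Phi_+(q_r)-\tau_r\big),\ \sup_{r\le t\wedge\sigma}\big(\tau_r-\Phi_-(q_r)\big)\Big\}\ge0.$$

**Lemma 4 (Time shifts)** *For every $x\ge0$, $\mathbb P(X>x)\le e^{4-x}$.*

*Proof.* Write $q=q_r$ and $\zeta=q_{r+1}-q_r$.

*Running ahead.* Put $G=G_+(q)\ge h\ge12a$. For either sign of $\zeta$, monotonicity gives

$$\Phi_+(q+\zeta)-\Phi_+(q)\le\int_0^\zeta\frac{du}{G-u}\le\frac\zeta G+\frac{\zeta^2}{G^2}.$$

By Hoeffding's lemma and $F(q)\le G-\eta$,

$$\log\mathbb E\big[e^{\theta(\Phi_+(q+\zeta)-\Phi_+(q)-a_r)}\mid\mathcal F_r\big]\le\frac{\theta a_r}{G^2}\Big(-\eta G+a+\frac{\theta a}8\Big)\le0,$$

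since $\eta G\ge\theta a$. Thus $e^{\theta(\Phi_+(q_r)-\tau_r)}$ is a supermartingale, and the first supremum exceeds $x/\theta$ with probability at most $e^{-x}$.

*Falling behind.* The drift may increase arbitrarily steeply, so we first smooth the travel time. Let $\beta=2a/h$ and $W=a+\beta U$, where $U$ is a standard exponential variable. Define

$$\psi(p)=\mathbb E\frac1{G_-(p-W)}\le\frac2h,\qquad S(p)=\int_{q_1}^p\psi(x)\,dx.$$

Differentiating the convolution gives $\beta\psi'(p)+\psi(p)=1/G_-(p-a)$.

Suppose $r<\sigma$, and put $\psi_0=1/(G_-(q)+2a+\beta)$. Since $G_-(q-W)\le G_-(q)+W$, Jensen's inequality gives $\psi(q)\ge\psi_0$. For $|u|\le a$, we also have $1/G_-(q+u-a)\ge\psi_0$. Hence $e^{u/\beta}(\psi(q+u)-\psi_0)$ is non-decreasing on $[-a,a]$. Abbreviating $\psi=\psi(q)$ and integrating from $0$ to $\zeta$, we obtain, for either sign of $\zeta$,

$$S(q+\zeta)-S(q)\ge\psi_0\zeta+(\psi-\psi_0)\beta(1-e^{-\zeta/\beta})\ge\psi\zeta-(\psi-\psi_0)\frac{\zeta^2}\beta.$$

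Since $\zeta^2/\beta\le a_rh/2$, Hoeffding's lemma gives

$$\log\mathbb E\big[e^{\theta(a_r-S(q+\zeta)+S(q))}\mid\mathcal F_r\big]\le\theta a_r\Big(1-\psi F(q)+\frac h2(\psi-\psi_0)+\frac{\theta a\psi^2}8\Big).$$

Because $r<\sigma$, we have $F(q)=1/\psi_0+\eta-2a-\beta$. The last bracket therefore equals

$$-(\psi-\psi_0)\Big(\frac1{\psi_0}-\frac h2\Big)-\psi\Big(\eta-2a-\beta-\frac{\theta a\psi}8\Big).$$

This is nonpositive, since $1/\psi_0\ge h/2$, $2a+\beta\le4a/h\le2\eta/3$, and $\theta a\psi/8\le\eta/4$. So $e^{\theta(\tau_r-S(q_r))}$, stopped at $\sigma$, is a supermartingale. Finally,

$$S(p)=\mathbb E\big[\Phi_-(p-W)-\Phi_-(q_1-W)\big]\le\Phi_-(p)+\frac{2\,\mathbb EW}h\le\Phi_-(p)+\frac{6a}{h^2}\le\Phi_-(p)+\frac3\theta.$$

The second supremum thus exceeds $x/\theta$ with probability at most $e^{3-x}$. Adding the two probabilities proves the lemma. □

**Lemma 5 (Error across bands)** *For each $h\in\mathcal H$, choose $0<\eta_h\le\rho$ with $\theta_h=\eta_hh/a\ge6$, and let $X_h$ be the corresponding variable of Lemma 4. On the event*

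$$\mathcal G=\{\Xi\le\rho\}\cap\{X_h\le\theta_h\text{ for all }h\in\mathcal H\},$$

*we have, with an empty maximum read as zero,*

$$\mathcal E(g)\le2\omega(4\rho)+\max_{h\in\mathcal H}\Big\{3\Delta(\eta_h,\tau\wedge h^{-1})+\frac{4aA_hX_h}{\eta_h}\Big\}.$$

*Proof.* Fix $r\le t$. By Lemmas 1(i) and 2(i), we may assume $b>q_1$, and it suffices to bound the distance between $q_r\wedge b$ and $\bar q_g(\tau_r)\wedge b$. Suppose these numbers differ, and call them $p<p'$. Then $p$ is unaffected by the truncation, and $p'$ lies in some band $B_h$. Write

$$\eta=\eta_h,\qquad u=X_h/\theta_h\le1,\qquad\Delta=\Delta(\eta,\tau\wedge h^{-1}).$$

Up to time $\tau_r$, the trajectory $\bar q_{g-\rho}$ stays in $[q_1-\rho,p]$, where its speed is at least $2h-\rho\ge h$. Its total displacement is at most one. Hence $\tau_r\le\tau\wedge h^{-1}$. Note also that $G_\pm=F\pm\eta$ on $[q_1-\rho,p']$.

*Case 1: $p=\bar q_g(\tau_r)$.* Put $x=\bar q_{g+\eta}(\tau_r)\wedge p'$, so that $x-p\le\Delta$. If $x<p'$, then $\Phi_+(x)\ge\tau_r$, while $\Phi_+(p')\le\Phi_+(q_r)\le\tau_r+u$. Eq. A.2 gives

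$$p'-x\le2uG_+(p')\le4uF(p').$$

*Case 2: $p=q_r$.* We first show that $r\le\sigma$. Monotonicity gives $F\ge h$ on $[q_1-\rho,p'+h]$, and Lemma 1(i) keeps the process at or above $q_1-\rho$. If $\sigma<r$, then $q_\sigma>p'+h\ge p'+2\rho$. Lemma 1(ii) would give $q_r\ge p'$, a contradiction.

Put $x=\bar q_{g-\eta}(\tau_r)\wedge p'$. Then $p'-x\le\Delta$ and $\Phi_-(x)\le\tau_r\le\Phi_-(p)+u$. If $p<x$, Eq. A.2 gives

$$x-p\le2uG_-(x)\le2u\big(F(p')+\Delta\big).$$

In both cases $p'-p\le3\Delta+4uF(p')$, and $uF(p')\le aA_hX_h/\eta$. □

### A.4 PROOF OF THEOREM 1

For part (i), assume $\chi<\infty$ and choose

$$\ell=\log(n/\delta)\ge1,\qquad\eta_h=\eta=2\sqrt{a\ell/\chi},\qquad\rho=\chi\eta+\varepsilon_\delta.$$

Then $\eta\le\rho$ and $\theta_h\ge2\eta\rho/a\ge8\ell$. Since $\rho\ge\sqrt a$, there are at most $\log(1/a)$ levels. Together with Lemma 3, this gives $|\mathcal H|\le8n$. By Lemma 4,

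$$\mathbb P\Big(\max_hX_h>8\ell\Big)\le8ne^{4-8\ell}\le8e^{-3}\delta\le\delta/2.$$

Also, $\mathbb P(\Xi>\rho)\le\delta/2$. Outside these two events, Lemma 5, Lemma 2(iii) and Eq. A.4 give

$$\mathcal E(g)\le16\chi\rho+360\chi^2\eta+\frac{256\chi a\ell}\eta\le C\big(\chi\varepsilon_\delta+\chi^{3/2}\sqrt{a\ell}\big).$$

For part (ii), let $\nu$ be the Stieltjes measure of the non-decreasing function $z_\infty$. Its total mass is at most one, and

$$\chi(g)-1\le\sup_{h>0}\frac{\nu([g-h,g+h])}{2h}.$$

By the Hardy–Littlewood inequality for finite measures (Rudin, 1987, Theorem 7.4), the right side exceeds $x$ on a set of Lebesgue measure at most $C\nu(\mathbb R)/x$. □

### A.5 PROOF OF THEOREM 2(i)

Split $J$ according to the sign of the initial drift. By reflection, it suffices to treat the part where $F(q_1)\ge0$.

**Integrated estimates.** Every non-decreasing $\varphi:\mathbb R\to[0,1]$ satisfies $\int_{\mathbb R}(\varphi(g+h)-\varphi(g-h))\,dg\le2h$. Together with Eq. A.4, this gives

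$$\int_J\omega(h)\,dg\le4h,\qquad\int_JA_h\,dg\le16.\tag{A.5}$$

Likewise, $d(s)=\bar q_{g+\eta}(s)-\bar q_{g-\eta}(s)\ge0$ has integral at most $4\eta$ over $J$ for each $s$. Monotonicity of $m$ gives $d'\ge-d$, so $\sup_{s\le S}d(s)\le d(S)+\int_0^Sd(s)\,ds$. Therefore

$$\int_J\Delta(\eta,S)\,dg\le4\eta(1+S).\tag{A.6}$$

Finally, the monotone function $\gamma\mapsto\bar q_\gamma(s)$ increases by at most two on a unit interval. Hence $\int_JD_{g-\rho}(s)\,dg\le2$, and Lemma 3 gives

$$\int_J\sum_hA_h\,dg\le C\tau.\tag{A.7}$$

**Choice of parameters.** For each integer $k\ge0$, apply Lemma 5 with

$$\rho_k=6\cdot2^k\big(\sqrt{aT}+\sqrt{a\log(e\tau)}\big),\qquad\eta_h=\begin{cases}\eta_*:=\sqrt{a\Lambda/T},&h\le1/T,\\ \sqrt{ah},&h>1/T.\end{cases}$$

Since $1\le\Lambda\le T$ and $h\le1/2$, we have $\sqrt{a/T}\le\eta_h\le\sqrt a\le\rho_k$. At level $h=2^j\rho_k$, we have $\theta_h\ge h/\sqrt{aT}\ge6\cdot2^{j+k}$. By Lemmas 1 and 4, the event $\mathcal G_k$ of Lemma 5 satisfies, uniformly in $g$,

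$$\mathbb P(\mathcal G_k^c)\le2(1+\tau)e^{-\rho_k^2/(32a)}+\sum_{j\ge1}e^{4-6\cdot2^{j+k}}\le Ce^{-2^k}.$$

Lemma 4 also gives $\|X_h\|_2\le C$. Thus

$$\|\mathcal E(g)\mathbf 1_{\mathcal G_k}\|_2\le R_k(g):=2\omega(4\rho_k)+3\max_{h\in\mathcal H}\Delta(\eta_h,\tau\wedge h^{-1})+Ca\sum_{h\in\mathcal H}\frac{A_h}{\eta_h}.$$

**Integration over strength.** The first term of $R_k$ has integral at most $32\rho_k$.

By Eqs. A.5 and A.6, a level $h>1/T$ contributes at most $C(\eta_h/h+a/\eta_h)\le C\sqrt{a/h}$. These contributions sum to at most $C\sqrt{aT}$.

If there is a level $h\le1/T$, then $12\sqrt{aT}\le1/T$. This forces $T<a^{-1/3}$, so $T=\tau$. The number of such levels is at most $\log_2(1/\sqrt{aT^3})\le\log(e/(aT^3))$. Eqs. A.5 and A.7 therefore give $\int_J\sum_{h\le1/T}A_h\,dg\le C\Lambda$. The terms $\Delta$ at these levels are all bounded by the single term $\Delta(\eta_*,T)$. The total contribution of these levels is at most

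$$C\big(\eta_*T+a\Lambda/\eta_*\big)\le C\sqrt{aT\Lambda}.$$

Consequently,

$$\int_JR_k(g)\,dg\le C2^k\big(\sqrt{aT\Lambda}+\sqrt{a\log(e\tau)}\big).$$

Almost surely, some $\mathcal G_k$ occurs. Splitting according to the first such $k$ and applying Cauchy–Schwarz gives

$$\mathbb E\,\mathcal E(g)\le R_0(g)+\sum_{k\ge1}R_k(g)\,\mathbb P(\mathcal G_{k-1}^c)^{1/2}.$$

Integrate over $J$ and sum the series. Together with $\mathcal E\le1$, this proves the bound. □

### A.6 PROOF OF THEOREM 2(ii)

We give one example for each term of $\Psi$. In both, the tokens have scores $0$ and $1$, and $\mathbb P(Y_r=1\mid\mathcal F_r)=m(z_r+g)$. We use the Paley–Zygmund inequality $\mathbb P(Z\ge u\,\mathbb EZ)\ge(1-u)^2(\mathbb EZ)^2/\mathbb EZ^2$, valid for $Z\ge0$ and $u\in(0,1)$.

**Independent tokens.** Let $m\equiv1/2$ and $z_1=1/2$, so that $\bar z_g\equiv1/2$. The horizon contains $M=\lfloor\tau\rfloor$ disjoint blocks of $l=\lfloor1/a\rfloor$ steps. For a block starting at $r$, put

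$$I=(z_{r+l}-\tfrac12)-(1-a)^l(z_r-\tfrac12).$$

Then $|I|\le2\mathcal E(g)$. These variables are independent across blocks, and each is a sum of $l$ independent fair signs with coefficients at least $a/8$.

Split the sum into $k=\min\{l,1+\lfloor\log_{11}M\rfloor\}$ groups of at least $l/(2k)$ terms. The fourth moment of a weighted sum of signs is at most three times its squared variance. By Paley–Zygmund and symmetry, each group sum is at least half its standard deviation with probability at least $3/32>1/11$.

Thus $I\ge c\sqrt{ak}$ with probability at least $11^{-k}\ge1/(11M)$. This occurs in some block with probability at least $1-e^{-1/11}$. For every $g$, we conclude that

$$\mathbb E\,\mathcal E(g)\ge c\min\big\{1,\sqrt{a\log(e\tau)}\big\}.\tag{A.8}$$

**A slow passage followed by a fast one.** It remains to obtain the lower bound $c\sqrt{aT\Lambda}$. Eq. A.8 already gives it when $T$ is at most a universal constant $T_0$. So assume $T\ge T_0\ge8$, which implies $a\le T_0^{-3}$. Set

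$$L=\min\{\Lambda,T/8\}\ge1,\qquad\kappa=8L/T\in[8/T,1],\qquad z_1=\tfrac14,$$

$$f(p)=\kappa(p-\tfrac14)+(1-\kappa)(p-\tfrac38)_+.$$

Let $m(p)$ be $p+f(p)$ clipped to $[1/8,7/8]$. Then $m$ is non-decreasing and the drift is $1$-Lipschitz. On $[3/16,9/16]$ the clipping is inactive, and $F=g+f$ is convex. Consider the strengths

$$g\in J_0=\big[\kappa e^{-L/2}/32,\ \kappa/32\big].$$

The mean-field speed starts at $(1+\kappa)g$ and grows at exponential rate $\kappa$ until $\bar q_g=3/8$, where it equals $g+\kappa/8$. The ratio of these speeds lies in $[5/2,5e^{L/2}]$, so this stage lasts between $1/(2\kappa)$ and $3T/8$. The trajectory then reaches $1/2$ within a further time $\log(1+1/\kappa)\le T/8$.

Write $x_r=\bar q_g(\tau_r)$, and let $N$ be the last index with $x_N\le1/2$. Then $\tau_N\le T/2$, so $N\le t$. Also $x_N\ge1/2-a\ge7/16$, so $F(x_N)\ge1/16$.

Let $k_r\in\{\kappa,1\}$ be the right derivative of $f$ at $x_r$, and put $\Pi_r=\prod_{j<r}(1+ak_j)$. The slope changes at most once along the trajectory, so for $r\le N$,

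$$\Big|\log\Pi_r-\log\frac{F(x_r)}{F(x_1)}\Big|\le a+aT\le1.$$

In particular, $F(x_r)\le Cg\Pi_r$ and $\Pi_N\ge c/g$. For $r<N$, the Euler defect satisfies

$$x_{r+1}-x_r-aF(x_r)\le(e^a-1-a)F(x_r)\le a^2F(x_r).$$

On the event $\mathcal E(g)\le1/16$, all $q_r$ with $r\le N$ lie in $[3/16,9/16]$. For $d_r=q_r-x_r$, convexity then gives

$$d_{r+1}\ge(1+ak_r)d_r+a\xi_r-a^2F(x_r).$$

Dividing by $\Pi_{r+1}$ and summing, we obtain on this event

$$\frac{d_N}{\Pi_N}\ge Z-CaTg,\qquad Z=\sum_{r<N}\frac{a\xi_r}{\Pi_{r+1}}.\tag{A.9}$$

Put $v^2=\sum_{r<N}a^2/\Pi_{r+1}^2$. The first $\lfloor1/(2\kappa a)\rfloor$ terms have $\Pi_{r+1}\le\sqrt e$, so $v^2\ge ca/\kappa$. The conditional variance of $\xi_r$ is always at least $7/64$. Hence $\mathbb EZ=0$ and $cv^2\le\mathbb EZ^2\le v^2$, while Eq. A.1 gives $\mathbb EZ^4\le Cv^4$. By Hölder's inequality, $\mathbb EZ_+=\mathbb E|Z|/2\ge cv$. Paley–Zygmund now gives

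$$\mathbb P\big(Z\ge c\sqrt{a/\kappa}\big)\ge c.$$

Moreover, $aTg\le a^{2/3}\le T_0^{-1/2}\sqrt{a/\kappa}$. For a sufficiently large universal $T_0$, the term $CaTg$ in Eq. A.9 is at most half this lower bound on $Z$. So with probability at least $c$, either $\mathcal E(g)>1/16$ or $d_N\ge c\sqrt{a/\kappa}/g$.

On $J_0$, the definition of $\Lambda$ gives

$$\frac{\sqrt{a/\kappa}}g\le32e^{\Lambda/2}\sqrt{aT^3}\le32\sqrt e.$$

Both alternatives therefore imply $\mathcal E(g)\ge c\sqrt{a/\kappa}/g$. Since $L\ge\Lambda/8$,

$$\int_0^1\mathbb E\,\mathcal E(g)\,dg\ge c\sqrt{a/\kappa}\int_{J_0}\frac{dg}g\ge c\sqrt{aTL}\ge c\sqrt{aT\Lambda}.$$

Choosing the example with the larger integral proves the theorem. □

The second example also shows that exceptional strengths exist. Take $\kappa=1$ and $g=0$, so that $\bar q_g\equiv1/4$. On $\mathcal E(0)\le1/16$, we have $d_t=(1+a)^{t-1}\sum_{r<t}a\xi_r(1+a)^{-r}$. The same moment argument gives $\mathbb E\,\mathcal E(0)\ge c\min\{1,(1+a)^{t-1}\sqrt a\}$ for $\tau\ge1$.

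### A.7 PROOF OF COROLLARY 1

Suppose Eq. 2 holds with some exponent $p<3/2$. Since $\chi\ge1$, we may assume $p>1$. Take constant weights, $t=1+\lceil a^{-4/3}\rceil$ and $\delta=a$, and let $a\to0$. For the examples of Theorem 2(ii), the assumed bound gives

$$\mathbb E\,\mathcal E(g)\le a+\min\{1,\beta\chi(g)^p\},\qquad\beta=O\big(\sqrt{a\log(1/a)}\big).$$

By Theorem 1(ii), the set $\{g\in[0,1]:\chi(g)>x\}$ has measure at most $C/x$ for every $x>0$. Therefore

$$\int_0^1\mathbb E\,\mathcal E(g)\,dg\le a+C\int_0^1(\beta/u)^{1/p}\,du=O\big((a\log(1/a))^{1/(2p)}\big)=o(a^{1/3}).$$

This contradicts the lower bound $ca^{1/3}$ of Theorem 2(ii). □
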